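# A short proof of Henrion's stability theorems for chance-constrained programs with convex constraint data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31.

*Key words and phrases.* Chance constraints, qualitative stability, set convergence, separation.

**Abstract**

Henrion proved that a chance-constrained program with convex constraint data, a probability density and an interior Slater point is stable under closed perturbations of its deterministic constraint set and, separately, under perturbations of its random set mapping that have closed convex graph. We obtain both theorems in full from one elementary argument, based on a separating hyperplane and Fatou's lemma. The two perturbations may act simultaneously. No density is needed if the Slater inequality holds for the interior of the random set.

## 1 Introduction

We study the problem

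$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

The objective $g:\mathbb R^m\to\mathbb R$ is continuous, the set $X\subseteq\mathbb R^m$ and the graph of $H:\mathbb R^m\rightrightarrows\mathbb R^s$ are closed, $\mu$ is a Borel probability measure on $\mathbb R^s$, and $0<p<1$. The question is whether solutions and optimal values of approximating problems approach those of $(P)$.

Much of the literature concerns approximations of $\mu$; see [11], [7], [5] and, more recently, [12]. Approximations of $X$ and of $H$ are the subject of the two main results of Henrion [6], Theorems 6 and 8. (Theorems 2 and 4 there review earlier work.) His proofs, the only ones known to us, proceed through the lower semicontinuity of graph-convex mappings [10, Th. 5.9], a convex hull and diagonal construction showing that the values $H_n(x_n)$ converge [6, Prop. 10], theorems on measures of converging sets [8], and three theorems of parametric optimization [2].

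The proof below uses none of these results. The point is that convergence of the sets $H_n(x_n)$ need not be established first. For Fatou's lemma it suffices to know which points eventually belong to these sets, and one separation in the space of the graphs answers that question (Lemma 1). The same lemma handles $X$ and $H$, so the two theorems become one (Theorem 2). Their localized and unlocalized conclusions are then read off from a single sequence of level sets. Apart from the definitions, only the elementary facts F1–F3 of the appendix are used.

Several ideas are borrowed. Moving a feasible point towards the Slater point is taken from [6]. The passage from feasible sets to solutions follows the classical pattern of [2]. Statement (B) in the proof of Lemma 1 is not new as a fact: it can be assembled from [9, Th. 6.8] and [10, Prop. 4.15], and a related statement for one fixed mapping is [1, Lemma 2.2]. The link between convergence of convex sets and convergence of their measures appears in [3] and [8]. What we contribute is the direct route, together with the joint statement that it yields.

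## 2 Notation and basic assumptions

### 2.1 Stability concepts

For sets $A_n$ in a Euclidean space, $\operatorname{Liminf}A_n$ consists of the limits of sequences with $a_n\in A_n$ for large $n$. It is a closed set. The set $\operatorname{Limsup}A_n$ consists of the corresponding limits along subsequences. We write $A_n\to A$ if both equal $A$ (Painlevé–Kuratowski convergence). For multifunctions, $H_n\to H$ means $\operatorname{Gph}H_n\to\operatorname{Gph}H$, and $\operatorname{dom}H=\{x\mid H(x)\ne\emptyset\}$.

Let $M$ be a multifunction from a metrizable space to $\mathbb R^m$. It is *closed* at $\theta$ if $\theta_n\to\theta$ and $M(\theta_n)\ni x_n\to x$ imply $x\in M(\theta)$. It is *upper semicontinuous* at $\theta$ if, whenever $\theta_n\to\theta$, each open $V\supseteq M(\theta)$ contains $M(\theta_n)$ for large $n$.

### 2.2 Data spaces and convergence

As in [6], let $\mathcal P$ denote the Borel probability measures on $\mathbb R^s$, $\mathcal M$ the multifunctions $\mathbb R^m\rightrightarrows\mathbb R^s$ with closed graph, and $\mathcal F$ the closed subsets of $\mathbb R^m$. The spaces $\mathcal M$ and $\mathcal F$ carry the convergence just defined, which is that of the metrics used in [6].

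Let $\mathcal M^c$ and $\mathcal F^c$ be the subspaces of mappings with convex graph and of convex sets. Let $\mathcal P^c$ consist of the measures $\nu$ that are $r$-concave for some $r<0$:

$$\nu\big((1-t)B_0+tB_1\big)^r\le(1-t)\,\nu(B_0)^r+t\,\nu(B_1)^r\qquad(0<t<1)\tag{1}$$

whenever the three sets are convex and Borel. Here $0^r=\infty$. The space of convex data is

$$\mathcal D^c=\mathcal P^c\times\mathcal M^c\times\mathcal F^c\times(0,1).$$

For $\eta=(\nu,G,Y,q)\in\mathcal P\times\mathcal M\times\mathcal F\times(0,1)$, the feasible set, optimal value and solution set are

$$\Phi(\eta)=\{x\in Y\mid\nu(G(x))\ge q\},\qquad \varphi(\eta)=\inf_{\Phi(\eta)}g,\qquad \Psi(\eta)=\{x\in\Phi(\eta)\mid g(x)=\varphi(\eta)\}.$$

For open $Q\subseteq\mathbb R^m$, replacing $\Phi(\eta)$ by $\Phi(\eta)\cap\operatorname{cl}Q$ defines $\varphi_Q$ and $\Psi_Q$. The data of $(P)$ are always denoted by $\theta=(\mu,H,X,p)$.

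If $\eta\in\mathcal D^c$, then $\Phi(\eta)$ is convex. Indeed, for $x,x'\in\Phi(\eta)$ the set $(1-t)G(x)+tG(x')$ is convex and $\sigma$-compact, hence Borel. It has measure at least $q$ by (1), and it lies in $G((1-t)x+tx')$.

## 3 Joint Stability of Solutions and Optimal Values

We begin with the behaviour of the probability in the constraint.

**Lemma 1** *Let $\mu\in\mathcal P$, $H_n\to H$ in $\mathcal M$ and $x_n\to x$. Then*

$$\limsup_n\mu(H_n(x_n))\le\mu(H(x)).\tag{2}$$

*If, moreover, the $H_n$ have convex graphs and $x\in\operatorname{int}\operatorname{dom}H$, then*

$$\liminf_n\mu(H_n(x_n))\ge\mu(\operatorname{int}H(x)).\tag{3}$$

**Proof.** Let $z_n\to z$. Under the respective hypotheses we claim:

(A) If $z\notin H(x)$, then $z_n\notin H_n(x_n)$ for large $n$.

(B) If $z\in\operatorname{int}H(x)$, then $z_n\in H_n(x_n)$ for large $n$.

With $z_n\equiv z$, Fatou's lemma (F2) turns (B) into (3). Applied to complements, it turns (A) into (2).

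Claim (A) follows from $\operatorname{Limsup}\operatorname{Gph}H_n=\operatorname{Gph}H$. Suppose that (B) fails. Then $(x_n,z_n)\notin\operatorname{Gph}H_n$ along a subsequence, and separation (F1) gives unit vectors $(a_n,b_n)$ with

$$\langle a_n,u-x_n\rangle+\langle b_n,w-z_n\rangle\le0\qquad\forall(u,w)\in\operatorname{Gph}H_n.$$

Along a further subsequence, $(a_n,b_n)\to(a,b)\neq0$. Every point of $\operatorname{Gph}H$ is a limit of points of $\operatorname{Gph}H_n$, so

$$\langle a,u-x\rangle+\langle b,w-z\rangle\le0\qquad\forall(u,w)\in\operatorname{Gph}H.$$

Let $\varepsilon>0$ be small. Since $z\in\operatorname{int}H(x)$, we may insert $(u,w)=(x,z+\varepsilon b)$, which gives $b=0$. Since $x\in\operatorname{int}\operatorname{dom}H$, we may then insert $u=x+\varepsilon a$ with any $w\in H(u)$, which gives $a=0$. This is a contradiction. ■

### 3.1 Stability with respect to the deterministic constraint set and the random set mapping

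We keep $\mu$ and $p$ fixed and let the data vary in

$$\mathcal E=\{\mu\}\times\mathcal M^c\times\mathcal F\times\{p\}\qquad\text{or}\qquad\mathcal E^c=\mathcal E\cap\mathcal D^c.$$

Thus the perturbations of $X$ admitted in $\mathcal E$ need not be convex.

**Theorem 2** *Suppose that the data $\theta$ of $(P)$ satisfy:*

*1. $\theta\in\mathcal D^c$.*

*2. Some $\hat x\in X\cap\operatorname{int}\operatorname{dom}H$ has $\mu(\operatorname{int}H(\hat x))>p$.*

*Then $\Psi|\mathcal E$ is closed at $\theta$, and $\varphi|\mathcal E$ is upper semicontinuous at $\theta$.*

*3. Suppose also that $\Psi(\theta)$ is nonempty and lies in a bounded open set $Q$.*

*Then $\Psi_Q|\mathcal E$ is upper semicontinuous at $\theta$, and $\varphi_Q|\mathcal E$ is continuous at $\theta$.*

*4. Suppose also that $g$ is convex.*

*Then $\Psi|\mathcal E^c$ is upper semicontinuous at $\theta$, and $\varphi|\mathcal E^c$ is continuous at $\theta$.*

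In place of assumption 2, Henrion requires that $\mu$ have a density and that $\mu(H(\hat x))>p$ for some $\hat x\in X\cap\operatorname{int}\operatorname{dom}H$. This implies assumption 2, because the boundary of the convex set $H(\hat x)$ is Lebesgue null (F3). Hence fixing $H$ gives every assertion of [6, Th. 6], and fixing $X$ gives every assertion of [6, Th. 8].

**Proof.** Let $\theta_n=(\mu,H_n,X_n,p)\to\theta$ in $\mathcal E$.

*Step 1: $\Phi(\theta_n)\to\Phi(\theta)$.* From $X_n\to X$ and (2), applied along subsequences, we get $\operatorname{Limsup}\Phi(\theta_n)\subseteq\Phi(\theta)$.

Conversely, let $x\in\Phi(\theta)$, $0<t<1$ and $x^t=(1-t)x+t\hat x$. As $p>0$, we have $x\in\operatorname{dom}H$. Convexity of $X$ and $\operatorname{dom}H$ therefore gives $x^t\in X\cap\operatorname{int}\operatorname{dom}H$. The set $(1-t)H(x)+t\operatorname{int}H(\hat x)$ is open and convex, and it lies in $H(x^t)$ because $\operatorname{Gph}H$ is convex. By (1) and $r<0$,

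$$\mu(\operatorname{int}H(x^t))^r\le(1-t)\,\mu(H(x))^r+t\,\mu(\operatorname{int}H(\hat x))^r<p^r,$$

so $\mu(\operatorname{int}H(x^t))>p$. Choose $x_n\in X_n$ with $x_n\to x^t$. By (3), $x_n\in\Phi(\theta_n)$ for large $n$. Thus $x^t$ belongs to the closed set $\operatorname{Liminf}\Phi(\theta_n)$. Letting $t\downarrow0$ shows that $x$ does too.

*Step 2: the first assertion.* Each $y\in\Phi(\theta)$ is a limit of points $y_n\in\Phi(\theta_n)$, and $\varphi(\theta_n)\le g(y_n)\to g(y)$. Hence $\limsup\varphi(\theta_n)\le\varphi(\theta)$. If $\Psi(\theta_n)\ni x_n\to x$, then $x\in\Phi(\theta)$ and $g(x)=\lim\varphi(\theta_n)\le\varphi(\theta)$, so $x\in\Psi(\theta)$.

*Step 3: the second assertion.* Fix $y\in\Psi(\theta)$ and $y_n\in\Phi(\theta_n)$ with $y_n\to y$. Discarding finitely many $n$, we have $y_n\in Q$. Put

$$S_n=\{x\in\Phi(\theta_n)\mid g(x)\le g(y_n)\}.$$

Since $y_n\in S_n\cap Q$, replacing $\Phi(\theta_n)$ by $S_n$ changes neither the optimal value nor the solutions, with or without localization. For every open $V\supseteq\Psi(\theta)$ we have

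$$S_n\cap\operatorname{cl}Q\subseteq V\qquad\text{for large }n.\tag{4}$$

Otherwise, along a subsequence, points of $S_n$ would converge to some $x$ in the compact set $(\operatorname{cl}Q)\setminus V$. But then $x\in\Phi(\theta)$ and $g(x)\le g(y)$, so $x\in\Psi(\theta)\subseteq V$, which is absurd.

By (4), $\Psi_Q(\theta_n)\subseteq V$ for large $n$. For $\varepsilon>0$, the choice $V=\{x\mid |g(x)-\varphi(\theta)|<\varepsilon\}$ in (4) gives $|\varphi_Q(\theta_n)-\varphi(\theta)|\le\varepsilon$ for large $n$. This proves the assertion, as $\Psi_Q(\theta)=\Psi(\theta)$ and $\varphi_Q(\theta)=\varphi(\theta)$ by assumption 3.

*Step 4: the third assertion.* If $g$ is convex and $\theta_n\in\mathcal D^c$, then $S_n$ is convex. It meets $Q$, and for large $n$ it misses the boundary of $Q$, by (4) with $V=Q$. Being connected, it then lies in $Q$. So $\Psi(\theta_n)=\Psi_Q(\theta_n)$ and $\varphi(\theta_n)=\varphi_Q(\theta_n)$ for large $n$, and Step 3 applies. ■

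The following variation of [6, Ex. 7] explains the interior in the inequality of assumption 2.

**Example 1** *Take $m=s=1$, $g(x)=x$, $X=[0,1]$, $\operatorname{Gph}H=[0,1]^2$ and $p=\hat x=1/2$. Let $\mu$ be the Dirac measure at $c\in[0,1]$. Then $\theta\in\mathcal D^c$, $\mu(H(\hat x))=1$ and $\Psi(\theta)=\{0\}$.*

*For $0<c<1$, Theorem 2 applies although $\mu$ has no density. For $c=1$, we have $\mu(\operatorname{int}H(\hat x))=0$ and stability fails. Indeed, the mappings $H_n(x)=[0,\,1-(1-x)/n]$ with domain $[0,1]$ converge to $H$ in $\mathcal M^c$, whereas $\Psi(\mu,H_n,X,p)=\{1\}$ for all $n$.*

### 3.2 Stability with respect to all constraint data

The proof of Henrion's theorems is complete. A standard use of Skorokhod's theorem lets the same argument cover $\mu$ and $p$ as well. Equip $\mathcal P$ with weak convergence.

**Corollary 3** *Under the same assumptions on $\theta$, $Q$ and $g$, the assertions of Theorem 2 hold with*

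$$\mathcal E=\mathcal P\times\mathcal M^c\times\mathcal F\times(0,1),\qquad\mathcal E^c=\mathcal D^c.$$

**Proof.** Let $\theta_n=(\mu_n,H_n,X_n,p_n)\to\theta$ in $\mathcal E$. By F4 there are random vectors $\xi_n$, $\xi$ with laws $\mu_n$, $\mu$ such that $\xi_n\to\xi$ pointwise. Apply (A) and (B) with $z_n=\xi_n(\omega)$ and $z=\xi(\omega)$. Fatou's lemma, applied to the events $\{\xi_n\in H_n(x_n)\}$ and their complements, gives (2) and (3) with $\mu_n$ on the left-hand sides. Since $p_n\to p$, Step 1 again yields $\Phi(\theta_n)\to\Phi(\theta)$. About the perturbed data, Steps 2–4 use only this convergence and, in Step 4, the convexity of $\Phi(\theta_n)$. ■

The discrepancy used on $\mathcal P$ in [6] dominates the uniform distance between distribution functions. Convergence in it implies weak convergence, so Corollary 3 holds for that metric too.

## 4 Appendix

These are the textbook facts used above. F4 enters only in Corollary 3.

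**F1 (Separation).** *If $C\subseteq\mathbb R^k$ is closed and convex and $v\notin C$, then some unit vector $e$ satisfies $\langle e,c-v\rangle\le0$ for all $c\in C$.*

Take $e$ pointing to $v$ from its nearest point in $C$. If $C$ is empty, any unit vector will do.

**F2 (Fatou's lemma for sets).** *Events $A_n$ in a probability space satisfy $\mathbb P\big(\bigcup_k\bigcap_{n\ge k}A_n\big)\le\liminf_n\mathbb P(A_n)$.*

The intersections increase with $k$, and the $k$-th one lies in $A_k$.

**F3.** *The boundary of a closed convex set $C\subseteq\mathbb R^s$ is Lebesgue null.*

By intersecting with closed balls of integer radius, we may assume that $C$ is bounded. If $\operatorname{int}C=\emptyset$, then $C$ lies in a hyperplane. Otherwise translate so that $0\in\operatorname{int}C$. For $0<t<1$ we have $tC\subseteq\operatorname{int}C$, so the boundary has volume at most $(1-t^s)\operatorname{vol}C$. Let $t\uparrow1$.

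**F4 (Skorokhod; see [4, Th. 6.7]).** *If probability measures $\mu_n$ on $\mathbb R^s$ converge weakly to a probability measure $\mu$, then some probability space carries random vectors $\xi_n$, $\xi$ with laws $\mu_n$, $\mu$ such that $\xi_n(\omega)\to\xi(\omega)$ for every $\omega$.*
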